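\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\hs}{\hat s}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Equal degrees do not prevent loss of information in feedforward social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study layered networks of rational agents in which all layers have the same size, $N$, and every agent hears $d$ agents and is heard by $d$ agents. Agents who simply average what they hear lose no information in such a network. We show that rational agents can lose nearly all of it. For every $d\ge2$ there are networks of this kind, of depth polylogarithmic in $N$, in which everyone ends up with the same estimate, and this estimate is worth only $O(d)$ of the $N$ measurements. Equal degrees therefore do not even guarantee consistency. We also show that such networks can amplify individual biases by a factor of order $\sqrt{N/d}$. Both bounds are optimal up to absolute constants. The proofs use an exactly solvable sequence of pairwise meetings that lets a small group move its estimates a long way while hardly reducing their variance.
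\end{abstract}

\maketitle

\section{Introduction}

A crowd can be wrong because everybody listens to the same few people. Is this the only way? If each of us is heard equally often, and each makes the best use of what we hear, must a large population arrive at a good estimate of the state of the world?

For agents who average their neighbors' opinions \citep{degroot}, equal attention is enough. Their consensus is consistent when the influence of every individual vanishes \citep{golub}, and equal degrees give equal influence. Rational agents with perfect memory also do well. With Gaussian signals they reach the optimal estimate on any connected undirected network \citep{demarzo,mot}, and with binary actions they learn on egalitarian networks \citep{mst}.

Less is known about rational agents who see only the latest estimates. \citet{mt} showed that they reach the optimal estimate on vertex-transitive graphs but not on a path with four vertices, and conjectured that long paths inflate the variance by the square root of their length. \citet{dh} showed that symmetric networks of successive generations aggregate very few signals per generation. In their model every agent has a new signal, so accuracy still grows without bound.

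Here we use the feedforward model of \citet{sbbmj}, in which only the first layer makes measurements. They proved that a three-layer network loses no information if the first-layer agents have equal out-degree. They also found a network with one hub whose final estimate is inconsistent, and conjectured that a large variance requires some agents of disproportionately large out-degree. We ask how much protection equal degrees give when there are more layers.

As an example, let $2^h$ people have independent measurements of unit variance. Two of them meet and adopt the best combination of their estimates. In each later round, everyone who has already taken part meets a newcomer. After $h$ rounds each person holds the mean of $h+1$ measurements, which always include the first two. Every unbiased linear combination of these estimates thus has variance at least $2/(h+1)^2$, rather than $2^{-h}$, although everyone spoke exactly as often as they listened.

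This loss is large, but the variance still tends to zero, and there is a reason to expect that it always will. An opinion has to spread through many successive contacts, and each contact with an independent estimate adds at least one unit of precision. We show that the expectation is false. With equal degrees, an arbitrarily large population can agree on an estimate that is only a constant factor better than the one each agent had after a single exchange. We also determine, up to a constant, how much such a population can amplify a bias.

\section{The Model}

The $N$ agents of the first layer make independent measurements $x_i\sim\mathcal N(s,1)$ of a parameter $s$. Every later agent knows the network, receives estimates from some agents of the preceding layer, and passes on the minimum-variance unbiased estimate of $s$ based on them. A final agent receives the whole last layer, and we denote its estimate by $\hs$. The network is \textbf{ideal} if $\hs$ is the mean of the measurements.

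\paragraph{Weight Vectors}
We identify an estimate $\sum_i\alpha_ix_i$ with its weight vector $\alpha$, whose entries sum to one. Covariance is then the inner product, and variance is $\|\alpha\|^2$. An agent's estimate is the point of least norm in the affine hull of the estimates it receives. The weight vectors depend only on the network, and not on the values measured.

For two estimates we call this point their \textbf{fusion}, $p\wedge q$. Thus $p\wedge p=p$, and for $p\ne q$ we have the formula of \citet{bc},
\begin{equation}\label{E:fusion}
p\wedge q=p-\frac{\ip{p}{q-p}}{\|q-p\|^2}\,(q-p).
\end{equation}
Fusion does not increase norms, and
\begin{equation}\label{E:absorb}
(p\wedge q)\wedge p=(p\wedge q)\wedge q=p\wedge q .
\end{equation}
Orthogonal estimates are weighted by their precisions (inverse variances), and the precisions add. Rescaling the inner product does not affect fusion.

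\paragraph{Regular Networks}
A network is \textbf{$d$-regular} of \textbf{width} $N$ and \textbf{depth} $T\ge1$ if the final agent is preceded by $T+1$ layers of $N$ agents, and each of the $T$ zero-one connectivity matrices between these layers has all row and column sums equal to $d$. If the agents averaged their inputs, the mean of every layer would be the mean of the measurements, and the final agent would recover it.

\paragraph{Pairwise Meetings}
We will build regular networks from a simpler process. There are $n$ \textbf{players} with independent estimates of equal variance. In each round some disjoint pairs meet, and both members of a pair adopt the fusion of their estimates. A sequence of rounds is a \textbf{schedule}.

For every $d\ge2$, a schedule of $T-1$ rounds gives a $d$-regular network of width $N=dn$ and depth $T$. Identify the agents of different layers by their positions, and represent each player by a team of $d$ agents. At each step we partition the agents into sets of size $d$, and every agent hears its own set. At the first step the sets are the teams, so each team holds an independent estimate of variance $1/d$. At later steps an idle team is again a set, while two teams that meet exchange one member to form two sets. Both sets contain both estimates, so all $2d$ agents obtain their fusion.

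In these networks communication is reciprocal, and every agent hears its own previous estimate.

\section{Results}

We first record what equal degrees do guarantee. We then show that, at sufficient depth, these guarantees cannot be improved by more than a constant factor.

\begin{prop}\label{P:upper}
In a $d$-regular network of width $N$ and depth $T$, the final estimate $\hs=\sum_i\alpha_ix_i$ satisfies
\[
\Var(\hs)\le\min\Big\{\frac1d,\ \frac{d^{T-1}}N\Big\},\qquad \sum_i|\alpha_i|\le\sqrt{N/d}.
\]
\end{prop}

\begin{proof}
Second-layer estimates have variance $1/d$, and variance does not increase along edges. Hence $\|\alpha\|^2\le1/d$, and the Cauchy--Schwarz inequality bounds $\sum_i|\alpha_i|$. Let $\alpha^1,\dots,\alpha^N$ be the estimates in the last layer. A measurement reaches at most $d^T$ of them, so
\[
\Var(\hs)\le\Big\|\frac1N\sum_j\alpha^j\Big\|^2\le\frac{d^T}{N^2}\sum_j\|\alpha^j\|^2\le\frac{d^{T-1}}N.\qedhere
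\]
\end{proof}

For $T=1$ the network is ideal, in agreement with Corollary~2 of \citet{sbbmj}.

\subsection{Variance of the Final Estimate}

\begin{theorem}\label{T:var}
There are absolute constants $c,C>0$ with the following property. For every $d\ge2$ and every multiple $N$ of $d$, there is a $d$-regular network of width $N$ and depth at most $C(\log_2N)^C$ in which all agents of the last layer make the same estimate, and
\[
\Var(\hs)\ge c/d .
\]
\end{theorem}

For fixed $d$ the final estimate is therefore inconsistent, and the out-degree conjecture of \citet{sbbmj} fails for deep networks. By Proposition~\ref{P:upper} the variance is the largest possible up to the factor $c$, and cannot be reached at depth less than $\log_d(cN)$.

The proof is in \ref{A:var}. The idea is to convert a large group to the opinion of a small one. If $\ip{w-f}{f}=0$, then $f\wedge w=f$, so a few players who hold $f$ can convert any number who hold $w$. The variance of the converts drops by $\|w-f\|^2$, which is negligible if $f$ is close to $w$. We arrange small groups in a tree. Each group absorbs the followers of its children, and then leads all of them to an estimate at which its parent can absorb them. This requires a group to move its estimate a long way without improving it, which we describe next.

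\subsection{Changing an Estimate Without Improving It}\label{S:forks}

A fusion that moves an estimate by $\delta$ lowers its variance by $\delta^2$. Many short steps can thus cover a fixed distance at almost no cost, as when a quantum state is dragged along by frequent measurements \citep{av}. The difficulty is that each step needs a suitable partner, and a meeting overwrites the partner's estimate too. A group must keep producing its own partners.

By a \textbf{plane} we mean a two-dimensional affine space of estimates. Its \textbf{center}, $o$, is its point of least norm. We identify the plane isometrically with $\mathbb C$, with $o$ at $0$, and write $|z|$ for the modulus, so that $\|z\|^2=\|o\|^2+|z|^2$. Fusion takes two points to the foot of the perpendicular from $0$ to their line. For real $\kappa\neq0$ let
\[
\mu(\kappa)=\frac1{1-\ii/\kappa}.
\]

\begin{defn}
A \textbf{fork} is a triple $f_j=u\mu(\kappa_j)$, $j=1,2,3$, in a plane, where $u\ne0$ and the \textbf{labels} $\kappa_j$ are distinct nonzero reals. Its \textbf{root} is $u$, its \textbf{radius} is $|u|$, and its \textbf{index} is $|\kappa_1+\kappa_2+\kappa_3|/3$. It is \textbf{thin} if its labels differ by at most $1$ and its index is at least $K_0$, an absolute constant $K_0\ge100$ fixed in \ref{A:steer}.
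\end{defn}

The three points lie on the circle with diameter $[0,u]$. They therefore determine the plane, the root, and the labels up to a common sign. We say that a group of players \textbf{carries} a triple of estimates if it is split into three parts of at least $24$ players, the $j^{\text{th}}$ part holding the $j^{\text{th}}$ estimate.

\begin{prop}\label{P:steer}
There is an absolute constant $C_0$ such that the following holds. Suppose a group of at most $n$ players carries a thin fork of index $K_1$ and radius $r$. Let $K\ge K_1$, and let $q$ be a point of the plane of the fork with
\[
0<|q|\le(1-3/K_1^2)\,r .
\]
In $O\big(K^2(1+\log(r/|q|))\log n\big)$ rounds of meetings within the group, it can be made to carry a thin fork in the same plane, with the same differences between labels and with index in $[K,2K)$. The root of this fork, its points $f_j$, and the point $v=(f_1\wedge f_2)\wedge(f_1\wedge f_3)$ all lie within $C_0|q|/K$ of $q$. In $O(\log n)$ further rounds the whole group can be made to hold $v$.
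\end{prop}

Thus $72$ players who carry a fork of large index can rotate their opinion about the center by any angle, with almost no gain in precision. The proof is in \ref{A:steer}.

The geometry has classical roots. Neuberg's theorem says that taking feet of perpendiculars three times returns a triangle to a similar one \citep[Section~1.9]{cg}. The closest recent use we know is by \citet{bateni}, in the regression model of \citet{krr}. They also represent fusion in the complex plane and repeat steps that multiply a triple by a complex number, in order to reach the center exactly with unrestricted out-degrees. We need steps that avoid the center, become arbitrarily short, and use a fixed set of players.

\subsection{Bias of the Final Estimate}

Suppose that the $i^{\text{th}}$ first-layer agent reports $x_i+b_i$, and that the others are unaware of the bias $b_i$. The final estimate is then shifted by $\sum_i\alpha_ib_i$. \citet[Section~3.3]{sbbmj} state that the weights form a convex combination, so that the shift is at most $\max_i|b_i|$. However, the point in Eq.~\eqref{E:fusion} need not lie between $p$ and $q$, and weights can be negative. The correct bound for regular networks is the one in Proposition~\ref{P:upper}.

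\begin{theorem}\label{T:bias}
There are absolute constants $c'>0$ and $n_0$ with the following property. For every $d\ge2$ and $N=dn$ with $n\ge n_0$, there are a $d$-regular network of width $N$ and a set $J$ of first-layer agents such that
\[
\sum_{i\in J}\alpha_i\le-c'\sqrt{N/d}.
\]
\end{theorem}

If every agent in $J$ overstates its measurement by one, the final estimate \emph{falls} by an amount of order $\sqrt{N/d}$. To prove this we steer two groups to nearby estimates, chosen so that their fusion extrapolates far beyond both. The details are in \ref{A:bias}.

\section{Conclusion}

Equal degrees make a three-layer network ideal, and they make simple averaging lossless at any depth. For rational agents in deep networks, they guarantee no more, up to constants, than what follows from the first exchange. This holds for both the variance and the bias of the final estimate.

Our networks are worst cases. Their connections are carefully designed and change from layer to layer, and the constants we obtain are very small. The results do not describe random regular networks, or networks with the same connections between all layers. We also do not know whether the depth in Theorem~\ref{T:var} can be reduced to $O(\log N)$. At that depth, the example in the Introduction gives a variance of at least a constant times $1/(d\log^2N)$.

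\appendix

\section{Proof of Proposition~\ref{P:steer}}\label{A:steer}

We first explain how players can carry out a prescribed list of fusions. A \textbf{circuit} is a finite directed acyclic graph. Its sources, the inputs, are given estimates. Every other node has two incoming edges and represents the fusion of its two parents. The sinks are the outputs, and a \textbf{route} is a directed path from an input to an output.

\begin{lem}\label{L:circuit}
Suppose that each of at most $n$ players is assigned a route starting at an estimate it holds, and that every edge lies on an assigned route. Then, in at most $\lceil\log_2n\rceil$ rounds per fusion, every player can be brought to the estimate at the end of its route.
\end{lem}

\begin{proof}
Treat the nodes in topological order. When we come to $p\wedge q$, every player whose route uses this node holds $p$ or $q$, and at least one arrives along each edge. Two such players meet and obtain $p\wedge q$. By Eq.~\eqref{E:absorb}, each holder of $p\wedge q$ can then convert one more of these players per round, so the number of holders doubles until all are converted.
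\end{proof}

We use three circuits with inputs $f_1,f_2,f_3$. Put
\[
f_{12}=f_1\wedge f_2,\quad f_{13}=f_1\wedge f_3,\quad v=f_{12}\wedge f_{13},\quad g_j=v\wedge f_j,\quad h=g_1\wedge g_2 .
\]
The \textbf{collapse} has the single output $v$. The \textbf{shrink} has outputs $(g_1,g_2,g_3)$. The \textbf{glide} has outputs
\[
\big(\,h\wedge(g_2\wedge f_{12}),\ \ h\wedge(g_1\wedge f_{12}),\ \ h\wedge(g_1\wedge f_{13})\,\big).
\]
Each circuit contains only the nodes its outputs need. It has at most $12$ fusions and $24$ edges, and every input has a route to every output.

A group that carries $(f_1,f_2,f_3)$ can execute any of these circuits in $O(\log n)$ rounds. Choose one route through each edge, and give these at most $24$ routes to different players. For a shrink or glide, route the remaining players so that every output receives at least $24$ in total. This is possible because the group has at least $72$ members. By Lemma~\ref{L:circuit} the group then carries the output triple, so shrinks and glides can be repeated indefinitely.

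\begin{lem}\label{L:rules}
Let $z\neq0$ be a point of a plane, and let $a,b$ be nonzero reals. Then
\begin{align}
z\mu(a)\wedge z\mu(b)&=z\mu(a)\mu(b)&&\text{if }a\ne b,\label{E:square}\\
z\wedge z\mu(a)\mu(b)&=z\mu(a)\mu(b)\mu(-a-b)&&\text{if }a+b\ne0.\label{E:triangle}
\end{align}
\end{lem}

\begin{proof}
For $p\ne q$ and $f\neq0$, we have $f=p\wedge q$ exactly when $\re(p/f)=\re(q/f)=1$. Since $\re(1/\mu(\kappa))=1$, this gives Eq.~\eqref{E:square}, which is the fact behind the Simson line. For Eq.~\eqref{E:triangle}, put $e=-a-b$. It remains only to note that
\[
\re\big[(1-\ii/a)(1-\ii/b)(1-\ii/e)\big]=1-\frac{a+b+e}{abe}=1.\qedhere
\]
\end{proof}

\begin{lem}\label{L:moves}
Consider a fork with root $u$ whose labels have the same sign, and let $\kappa_j^*=\kappa_j-(\kappa_1+\kappa_2+\kappa_3)$. The shrink produces the fork with root $v=u\mu(\kappa_1)\mu(\kappa_2)\mu(\kappa_3)$ and labels $\kappa_j^*$. The glide produces the fork with labels $\kappa_j$ and root $\lambda u$, where
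\[
\lambda=\mu(\kappa_1)\mu(\kappa_2)\mu(\kappa_3)\mu(\kappa_1^*)\mu(\kappa_2^*).
\]
\end{lem}

\begin{proof}
Each $\kappa_j^*$ is minus the sum of the other two labels. These numbers are distinct, and their sign is opposite to that of the $\kappa_j$, so the side conditions of Lemma~\ref{L:rules} hold in every use below.

Three uses of Eq.~\eqref{E:square} give the formula for $v$. Eq.~\eqref{E:triangle} with $z=f_j$ gives $g_j=v\mu(\kappa_j^*)$. Hence $h=g_1\mu(\kappa_2^*)=g_2\mu(\kappa_1^*)=\lambda u$. Next,
\[
g_2=f_{12}\mu(\kappa_3)\mu(\kappa_2^*),\qquad
g_1=f_{12}\mu(\kappa_3)\mu(\kappa_1^*)=f_{13}\mu(\kappa_2)\mu(\kappa_1^*),
\]
so Eq.~\eqref{E:triangle} gives
\[
g_2\wedge f_{12}=g_2\mu(\kappa_1),\qquad g_1\wedge f_{12}=g_1\mu(\kappa_2),\qquad g_1\wedge f_{13}=g_1\mu(\kappa_3).
\]
By Eq.~\eqref{E:square}, the fusions of these points with $h$ are $h\mu(\kappa_1)$, $h\mu(\kappa_2)$ and $h\mu(\kappa_3)$.
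\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:steer}]
A shrink doubles the index and preserves the differences between labels. Shrink until the index $K'$ lies in $[K,2K)$. After $m$ shrinks the labels have absolute value at least $0.9\cdot2^mK_1$, and $|\mu(\kappa)|\ge1-1/(2\kappa^2)$. The radius therefore remains at least
\[
r\Big(1-\sum_{m\ge0}\frac{3}{1.62\cdot4^mK_1^2}\Big)\ge r(1-3/K_1^2)\ge|q|.
\]

We have $\log\mu(\kappa)=\ii/\kappa-1/(2\kappa^2)+O(|\kappa|^{-3})$. Since $\kappa_j=\pm K'+O(1)$ and $\kappa_j^*=\mp2K'+O(1)$,
\[
|\arg\lambda|=\frac2{K'}+O(K'^{-2}),\qquad -\log|\lambda|=\frac7{4K'^2}+O(K'^{-3}).
\]
Fix $K_0\ge100$ so large that, whenever $K'\ge K_0$, these quantities lie in $[1/K',3/K']$ and $[1/K'^2,2/K'^2]$, respectively.

Glide until the radius is first at most $|q|$. This takes at most $K'^2\log(r/|q|)+1$ glides. Within $2\pi K'+1$ further glides, the argument of the root comes within $3/K'$ of $\arg q$. The radius is then $|q|(1-O(1/K))$, so the root is within $O(|q|/K)$ of $q$. Since $|\mu(\kappa)-1|\le1/|\kappa|$, so are the points $f_j$ and $v$. A collapse brings the whole group to $v$.
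\end{proof}

\section{Proof of Theorem~\ref{T:var}}\label{A:var}

We need two more lemmas. The first creates a thin fork from independent estimates, and the second restores a fork after a small disturbance.

\begin{lem}\label{L:start}
There are absolute constants $\rho\in(0,1/4]$ and an integer $K_*\ge2$ such that the following holds for every $\sigma_0\in(0,1]$ and all $l\ge l_0(\sigma_0)$. Let $y,y',z_1,\dots,z_l$ be orthogonal estimates with $\|z_i\|=1$ and $\|y\|=\|y'\|=\sigma\in[\sigma_0,1]$, and let $\bar z$ be the mean of the $z_i$. Suppose a group consists of at least two holders of each $z_i$ and at least $K_*l$ holders of each of $y$ and $y'$.

Then in $O(l\log n)$ rounds the group can be made to carry a thin fork in the plane through $y,y',\bar z$, with index at most $K_*$ and radius at least $2\rho\sigma$. If $\sigma=1$, any two labels differ by between $1/7$ and $3/4$.
\end{lem}

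\begin{proof}
Let $\beta=1/(1+\sigma^2)$, so that $y\wedge z_i=\beta y+(1-\beta)z_i$. Fusing these $l$ estimates one after another gives $b=\beta y+(1-\beta)\bar z$, as in the hub network of \citet{sbbmj}. Construct $b'=\beta y'+(1-\beta)\bar z$ in the same way, and put
\[
f_1=y\wedge y',\qquad f_2=y\wedge b',\qquad f_3=y\wedge(b\wedge b').
\]
Each $f_j$ is a fusion with $y$. It therefore equals $y\mu(\kappa_j)$ for some $\kappa_j$, unless it is $y$ or the center.

The Gram matrix of $y,y',\bar z$ is $\operatorname{diag}(\sigma^2,\sigma^2,1/l)$. We can thus choose complex coordinates in which these points tend to $\sigma,\ \ii\sigma,\ 0$ as $l\to\infty$, uniformly for $\sigma\in[\sigma_0,1]$. In the limit $b'=\ii\beta\sigma$ and $b\wedge b'=(1+\ii)\beta\sigma/2$. Solving $\re\big(p/(y\mu(\kappa))\big)=1$ for $p=y',\ b',\ b\wedge b'$ gives the limiting labels
\[
1,\qquad\beta,\qquad\beta/(2-\beta).
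\]
They lie in $[1/3,1]$, are separated by an amount depending only on $\sigma_0$, and equal $1,\frac12,\frac13$ when $\sigma=1$. For large $l$ we therefore have a fork with radius at least $\sigma/2$, with labels in $[1/4,5/4]$, and with the stated differences if $\sigma=1$.

By Lemma~\ref{L:moves}, after $m$ shrinks the labels have a common sign and absolute values in $[2^{m-2},5\cdot2^{m-2}]$. A fixed number of shrinks thus gives a thin fork of bounded index. Its radius is at least $2\rho\sigma$, where
\[
\rho=\frac14\prod_{m\ge0}|\mu(2^{m-2})|^3>0 .
\]

The whole circuit has $O(l)$ edges. Two edges leave each $z_i$, and we cover them with the routes of two holders of $z_i$. Every other edge lies on a route from $y$ or $y'$. If $K_*$ is large, their holders suffice to cover these edges and to send $24$ players to each output. Route all other players arbitrarily and apply Lemma~\ref{L:circuit}.
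\end{proof}

\begin{lem}\label{L:perturb}
There is an absolute constant $a\ge1$ such that the following holds for $K\ge K_0$. Let $(f_j)$ be a fork with $\|f_j\|\le1$, radius at least $\rho/2$, index in $[K,2K)$, and differences between labels in $[1/7,3/4]$. Let $f_j'$ be any estimates with $\|f_j'-f_j\|\le K^{-a}$.

Then the shrink of $(f_j')$ is a thin fork with index in $[K,5K]$. Its root is within $1/K$ of $v=(f_1\wedge f_2)\wedge(f_1\wedge f_3)$. Every point of norm at most $1$ in the plane of $(f_j)$ is within $1/K$ of its plane.
\end{lem}

\begin{proof}
Call a quantity \emph{moderate} if it is bounded by a fixed power of $K$. Let $\eta=\max_j\|f_j'-f_j\|$, which we take below a sufficiently high power of $1/K$. Primes denote the nodes of the perturbed circuit. We have
\[
|\mu(\kappa)-\mu(\tilde\kappa)|=\frac{|\kappa-\tilde\kappa|}{|\kappa-\ii|\,|\tilde\kappa-\ii|},\qquad 1-|\mu(\kappa)|^2=\frac1{1+\kappa^2}.
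\]
By Lemma~\ref{L:moves}, the two points in each fusion of the unperturbed shrink are therefore at least a constant times $K^{-2}$ apart, and so are any two of the $g_j$. By Eq.~\eqref{E:fusion}, fusion has Lipschitz constant $O(1/\|p-q\|)$ near such a pair $(p,q)$. Hence $v$ and the $g_j$ move by a moderate multiple of $\eta$.

The triangle $g_1g_2g_3$ is inscribed in a circle of diameter $|v|\le1$, so its area is at least half the product of its sides. The reciprocal of the area is thus moderate. In particular, the $g_j'$ span a plane. This is the affine hull of the $f'_j$, and it contains $v'$. Points of norm at most $1$ in the old plane have moderate barycentric coordinates with respect to the $g_j$, and so lie within a moderate multiple of $\eta$ of the new plane.

The area bound also shows that the orthonormal pair $e_1,e_2$ obtained from $g_2-g_1$ and $g_3-g_1$ by the Gram--Schmidt process moves by a moderate multiple of $\eta$. The center of a plane is orthogonal to its directions, so we may use $\ip z{e_1}+\ii\ip z{e_2}$ as the coordinate of $z$. The coordinates of $v$ and the $g_j$ thus also move by a moderate multiple of $\eta$.

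Finally, $g_j'$ is a fusion with $v'$, so $\re(v'/g_j')=1$ holds exactly. Hence $g_j'$ equals $v'$ times the value of $\mu$ at $-1/\im(v'/g_j')$. Since $1/|g_j|$ and $|\kappa_j^*|$ are moderate, this label differs from $\kappa^*_j$ by a moderate multiple of $\eta$. Choose $a$ so that all these errors are at most $1/K$. The conclusions follow because $K\ge100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:var}]
It suffices to find a schedule of polylogarithmic length that brings $n$ players to a common estimate whose variance is at least $c$ times their initial variance.

Fix an integer $k\ge\max\{l_0(1)+1,\,2/\rho^2\}$, and let $M=2^{k+2}K_*k$. If $n<(k+1)M$, we bring all players to their mean by Lemma~\ref{L:circuit} and are done. Otherwise divide the players into $m=\lfloor n/M\rfloor$ \textbf{clubs} of size $M$, with fewer than $M$ left over. The members of club $t$ first agree on their mean, $y_t$. We rescale so that the $y_t$ are orthonormal. All estimates derived from them have norm at most $1$.

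\paragraph{A Tree of Planes}
Arrange $m-k$ clubs in a rooted tree of height at most $\log_2m$ in which every vertex has at most two children. Put the other $k$ clubs on a path above the root. For a vertex $t$ of the tree, let $t^{(j)}$ be its $j^{\text{th}}$ ancestor, and let $S_t=\{t,t^{(1)},\dots,t^{(k)}\}$.

We attach two \textbf{stations} to $t$, both using the clubs in $S_t$. In station $A_t$ the clubs $t$ and $t^{(k)}$ are distinguished, and in station $B_t$ the clubs $t$ and $t^{(1)}$ are distinguished. The plane $\Pi_X$ of a station $X$ consists of the affine combinations of its club means that give equal weight to all undistinguished clubs. Its center is the mean over $S_t$, which has squared norm $1/(k+1)$.

Every club is used by at least one station and by at most $2^{k+2}$. We divide all of its players among these stations, giving at least $K_*k$ to each.

The stations form a tree in which the parent of $A_t$ is $B_t$, and the parent of $B_t$ is $A_{t^{(1)}}$ unless $t$ is the root. Every station has at most two children, and the height $H\ge1$ of this tree is $O(\log n)$. Each station $X$ has a line that lies both in $\Pi_X$ and in the planes of its children:
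\begin{itemize}
\item for $B_t$, the line through $y_t$ and the mean over $S_t$;
\item for $A_t$, the line through $y_t$ and the mean over $S_t\setminus\{t^{(k)}\}$.
\end{itemize}
For the second case, note that $S_t\setminus\{t^{(k)}\}=S_{t'}\setminus\{t'\}$ when $t'$ is a child of $t$.

Each of these lines contains a point of norm $1$ and a point of squared norm at most $1/k\le\rho^2/2$. If $X$ is at distance $j$ from the root station, we can therefore choose a point $q_X$ on its line with
\[
\|q_X\|^2=\rho^2(1+j/H).
\]
In $\Pi_X$, and in the plane of each child of $X$, we have $\rho^2/2\le|q_X|^2\le2\rho^2$.

Let $\eps=c_1/H$ and $K=\eps^{-2}$, where $c_1>0$ is a sufficiently small absolute constant. The implied constants below do not depend on $c_1$. We prove the following by induction from the leaves.

\medskip
\noindent\textbf{Claim.} \emph{The players of a station $X$ and of all its descendants can be made to carry a thin fork $G_X$ with index in $[K,5K]$. Its root is within $\eps$ of $q_X$, and every point of $\Pi_X$ of norm at most $1$ is within $\eps$ of its plane.}

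\paragraph{Preparing a Station}
By Lemma~\ref{L:start} with $\sigma=1$ and $l=k-1$, the players of $X$ alone can carry a thin fork in $\Pi_X$ of radius at least $2\rho$. Use Proposition~\ref{P:steer} to steer it to $q=q_X$. We obtain a fork $(f_1,f_2,f_3)$ that satisfies the hypotheses of Lemma~\ref{L:perturb}. The points $f_j$ and $v$ lie within $C_0/K\le\eps/2$ of $q$.

\paragraph{Choosing a Meeting Point}
Let $Y$ be the $i^{\text{th}}$ child of $X$, where $i\in\{1,2\}$. Write $f=f_i$, and let $\Pi'$ and $u'$ be the plane and root of $G_Y$. We look for a zero in $\Pi'$ of
\[
\varphi(z)=\ip{z-f}{f}.
\]
This affine function is $1$-Lipschitz, and it differs from $\ip{z-q}q$ by at most $3\eps$ when $\|z\|\le1$.

Let $o$ be the center of $\Pi_Y$. The points $q^\pm=q\pm10\eps\rho^{-2}(q-o)$ lie in $\Pi_Y$, have norm at most $1$, and satisfy
\[
\pm\ip{q^\pm-q}{q}=10\eps\rho^{-2}\|q-o\|^2\ge5\eps .
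\]
By the Claim for $Y$, there are points of $\Pi'$ within $\eps$ of $q^+$ and $q^-$, and $\varphi$ has opposite signs at them. So $\varphi$ vanishes on a line in $\Pi'$ that passes within $O(\eps)$ of $q$. Of two points $2\eps$ apart on this line, one is at least $\eps$ from $f$. We can thus choose $w^*\in\Pi'$ with
\[
\varphi(w^*)=0,\qquad\|w^*-q\|=O(\eps),\qquad\|w^*-f\|\ge\eps .
\]

The fork $G_Y$ can reach this point. Indeed, taking moduli in $\Pi'$,
\[
|u'|^2-|w^*|^2=\|u'\|^2-\|w^*\|^2\ge\rho^2/H-O(\eps)\ge6/K^2 .
\]
Since $|u'|\le1$, this gives $|w^*|\le(1-3/K^2)|u'|$. The center of $\Pi'$ has norm at most $\|o\|+\eps$, so we also have $|w^*|^2\ge\rho^2/2-O(\eps)\ge\rho^2/4$.

\paragraph{Absorbing the Children}
Apply Proposition~\ref{P:steer} to $G_Y$, with target $w^*$ and with $K^{a+1}$ in place of $K$. All players who carried $G_Y$ now hold one estimate $w$, and
\[
\|w-w^*\|\le C_0K^{-a-1}\le\tfrac12\eps K^{-a}.
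\]
In particular $\|w-f\|\ge\eps/2$. By Eq.~\eqref{E:fusion},
\[
\|f\wedge w-f\|=\frac{|\varphi(w)|}{\|w-f\|}\le K^{-a}.
\]
Bring these players, together with the part of the group that holds $f_i$, to $f_i'=f_i\wedge w$. Do this for each child, and put $f_j'=f_j$ for the remaining indices. The combined group carries $(f_j')$, and we let $G_X$ be its shrink. Lemma~\ref{L:perturb} now gives the Claim for $X$. Errors do not accumulate along the tree, because each child is steered within the plane it actually occupies.

\paragraph{The Final Estimate}
Collapse the fork of the root station. The result is within $\eps+O(1/K)$ of a point of norm $\rho$, so all club members now share an estimate of precision at most $4/\rho^2$. The leftover players agree on their mean, which is independent of this estimate and has precision less than $1$. We bring everyone to the fusion of the two. One unit of precision corresponds to $M$ players, so the common estimate has at least $1/\big(M(4/\rho^2+1)\big)$ times the initial variance of a player.

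Once its children are ready, a station needs $O(K^{2a+2}\log n)$ rounds, since all radii and target moduli lie in $[\rho/2,1]$. Stations in disjoint subtrees have disjoint sets of players and can work at the same time. The schedule thus has $O(HK^{2a+2}\log n)=(\log n)^{O(1)}$ rounds.
\end{proof}

\section{Proof of Theorem~\ref{T:bias}}\label{A:bias}

We again construct a schedule for $n$ players. Let $l=\lfloor n/(8K_*)\rfloor$, which is large when $n\ge n_0$. Let $2l$ disjoint pairs of players meet, producing estimates $z_1,\dots,z_l$ and $z_1',\dots,z_l'$ with two holders each. Rescale so that these have norm $1$, and denote the two means by $\bar z$ and $\bar z'$. Let $J$ be the set of first-layer agents whose measurements enter $\bar z'$.

Split the other players into two groups of equal size, leaving out at most one player. Each group runs the schedule of \ref{A:var}. They reach orthogonal estimates $y$ and $y'$ of the same norm $\sigma$, which is at least an absolute constant $\sigma_0>0$. Also $\sigma\le1$, because the first meeting produces norm $1$ and no player's norm ever increases.

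Give about half of the holders of $y$ and of $y'$ to the $z_i$, and the rest to the $z_i'$. Each share has at least $K_*l$ players. By Lemma~\ref{L:start} we obtain two groups that carry thin forks of radius at least $2\rho\sigma$, one in the plane through $y,y',\bar z$ and the other in the plane through $y,y',\bar z'$. Put $\delta=l^{-1/2}$ and
\[
p=\rho y+(1-\rho)\bar z,\qquad p'=(\rho+\delta)y+(1-\rho-\delta)\bar z' .
\]
Both points have modulus $\rho\sigma+O(\delta)$ in their planes. By Proposition~\ref{P:steer}, the two groups can be brought to estimates $w$ and $w'$ in these planes that lie within $\delta^2$ of $p$ and $p'$.

Since $\|\bar z\|=\|\bar z'\|=\delta$, for large $l$ we have
\[
\|w'-w\|\le\sqrt3\,\delta+2\delta^2\le2\delta,\qquad
\ip{w}{w'-w}=\rho\sigma^2\delta+O(\delta^2)\ge\tfrac12\rho\sigma_0^2\delta .
\]
Bring both groups to $w\wedge w'$. By Eq.~\eqref{E:fusion},
\[
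w\wedge w'=(1+\theta)w-\theta w',\qquad\theta\ge\frac{\rho\sigma_0^2}{8}\sqrt l .
\]
The estimate $w$ gives no weight to $J$. The total weight that $w'$ gives to $J$ is one minus its coefficients on $y$ and $y'$, which is $1-\rho-O(\delta)\ge1/2$. So $w\wedge w'$ gives $J$ a total weight of at most $-\theta/2$.

If a player was left out, bring everyone to the fusion with that player's estimate. This estimate is independent of $w\wedge w'$ and less precise, so the weights on $J$ are multiplied by a factor of at least $1/2$. All players now agree, and
\[
\sum_{i\in J}\alpha_i\le-\theta/4\le-c'\sqrt n=-c'\sqrt{N/d}
\]
for an absolute constant $c'>0$. \qed

\end{document}
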